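# Learning Effectiveness, Memory Size, and Duration

Claude

*Autonomous unpublished manuscript*

**Abstract**

An automaton with $n$ states plays $L$ stages of a zero-sum game against an oblivious automaton with $k$ states. Neyman proved that if $\frac{\log n}{k}\to\theta$ and $\frac{L}{k\log k}\to\infty$, then the value converges to $v(\theta)=\max_p v(p,\theta)$, where $v(p,\cdot)$ is a distortion-rate function. Work of Peretz weakens the condition on the duration to $L/k\to\infty$.

We remove this condition. For every stage game there is a continuous function $w$ such that the value is $w(\frac{\log n}{k},\frac Lk)+o(1)$ as $k\to\infty$, uniformly in $n$ and $L$.

If $\theta>0$ and $v(\theta)$ exceeds the pure maxmin, then for every integer $\lambda$ above an explicit threshold
$$w(\theta,\lambda)=\max_p\frac{v(p,0)+(\lambda-1)v(p,\theta)}{\lambda}.$$
Otherwise we determine $w(\theta,\lambda)$ for every $\lambda$. In general, the dependence on the duration is arithmetic. In matching pennies with $0<\theta<1$ and $\lambda>1$, the displayed formula holds if and only if $\lambda-1$ is an integer or the reciprocal of an integer.

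We also construct a deterministic automaton that attains the level $v(\theta)$ from stage $k+o(k)$ on, which is the earliest possible.

## 1 Introduction

A trader who searches for a recurring pattern bears two costs. One comes from the limits of his memory, and the other from the time that passes before the pattern can be used. If he trades through a great many repetitions of the pattern, only the first cost matters. If he trades through only a few, the two costs interact, because what is worth remembering depends on how often it will return.

This paper quantifies that interaction. At stage $t$ a decision maker chooses $j_t\in J$, observes $x_t\in I$, and pays $g(x_t,j_t)$. He has $n$ states of memory and acts for $L$ stages. The sequence $(x_t)$ is produced by a machine with $k$ states, so it is eventually periodic, but he knows neither where the cycle starts nor how long it is.

In game-theoretic terms, he is player 2 in the repeated game $G^L[k,n]$, in which player 1 chooses an oblivious automaton. Ben-Porath [1] shows that a memory that is subexponential in $k$ gives player 2 no advantage. Neyman and Spencer [8] find the exponential size at which he can best-reply in almost every stage, even to a reactive automaton.

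Neyman [7, Theorem 1] solves the oblivious case at all exponential sizes. If $\frac{\log n}{k}\to\theta$, then the value of the infinitely repeated game tends to $v(\theta)$, and so does the value of $G^L[k,n]$ when $\frac L{k\log k}\to\infty$. He leaves open whether this duration is needed, and whether pure strategies suffice in the finite game.

The closest later work is that of Peretz [9]. He finds a large divisor of the cycle length deterministically, in $O(k)$ stages and with $o(k)$ bits, and applies this to repeated games. We regard the sufficiency of $L/k\to\infty$, with pure strategies, as due to him.

In these results the learning period is a negligible part of the game. We treat all durations. We prove that the limit value always exists, compute it for every stage game at all large integer values of $L/k$, and show that integrality matters.

When $L/k$ is bounded, player 2 cannot first learn the cycle and then record it. He must record while the data first pass by. Moreover, player 1 can plant repeated passages, so that even after stage $k$ it is unclear which part of the record is still needed.

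The proofs borrow several devices:

- majority elimination, run on one pool of experts at a time [11, 12];
- random fingerprints [5], which also appear in [9];
- cutting a string at random local minima [10], with periodic stretches treated separately [6];
- predicting frequencies at a random time scale [3].

## 2 Preliminaries

Let $G=\langle I,J,g\rangle$ be a finite zero-sum game in which player 2 pays $g$ to player 1. Without loss of generality $0\le g\le1$. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. For a sequence $x$ and an interval $K$ of stages, $x_K$ is the corresponding word. The empirical distribution of a word $z$ is $e(z)$.

An *automaton* of player 2 consists of a finite set $M$ of states, an initial state, an action function $M\to J$, and a transition function $M\times I\to M$. An *oblivious* automaton of player 1 has transitions that ignore the actions of player 2.

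Call a lag $d\ge1$ *valid* on a set $K$ of stages if $t>d$ and $x_t=x_{t-d}$ for all $t\in K$. A sequence $x$ is generated by an oblivious automaton with $k$ states exactly when, for some $r\in[k]$,
$$x_t=x_{t-r}\quad\text{for all }t>k. \tag{1}$$
One may take $r$ to be the least period of $(x_t)_{t>k}$.

In $G^L[k,n]$ player 1 chooses an oblivious automaton with $k$ states, player 2 chooses an automaton with at most $n$ states, and the payoff is the average over $L$ stages. Its value in mixed strategies is denoted $V(k,n,L)$. It is nondecreasing in $k$ and nonincreasing in $n$, and
$$|V(k,n,L)-V(k,n,L')|\le |L-L'|/\max(L,L'). \tag{2}$$

We describe an automaton by the data it stores, with $s$ bits requiring $2^s$ states. Any function of the stored data is available at no cost. When $L=O(k)$, a stage counter takes $O(\log k)$ bits. All random choices are made before play and written into the action and transition functions, so they take no memory.

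## 3 The results

For $p\in\Delta(I)$ and $\theta\in[0,\infty]$, let $v(p,\theta)$ be the minimum of $\mathbb E\,g(X,Y)$ over random pairs in which $X$ has law $p$ and the mutual information $\mathbf I(X;Y)$ is at most $\theta$. Set $v(\theta)=\max_pv(p,\theta)$. Then $v(0)$ is the value of $G$, and $v(\infty)$ equals
$$v_*=\max_i\min_jg(i,j).$$
Fix an action $i^*$ that attains this maximum. We use three facts from [7]; see also [2].

**(F1)** The function $v(p,\theta)$ is continuous. As a function of $\theta$ it is convex, nonincreasing, and constant for $\theta\ge\log|J|$.

**(F2)** Let $x$ be $k$-periodic, with $x_1,\dots,x_k$ iid with law $p$. Against any automaton with $n$ states, the expected average payoff over any $k$ consecutive stages is at least $v(p,\frac{\log n}k)$. Also, $V(k,n,L)\ge v(\frac{\log n}k)$ for all $L$.

**(F3)** There are $\varepsilon_b\to0$ such that for every $\rho\ge4\varepsilon_b$ there is a map $f_{b,\rho}:I^b\to J^b$ with at most $2^{\rho b}$ values that satisfies
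$$\frac1b\sum_{t=1}^bg\big(z_t,f_{b,\rho}(z)_t\big)\le v(e(z),\rho)+\varepsilon_b\quad\text{for all }z\in I^b.$$

We begin with what player 1 can guarantee.

**Proposition 1.** *Let $\frac{\log n_k}{k}\to\theta\in[0,\infty]$ and $\frac{L_k}k\to\lambda=1+T$, where $0<T<\infty$. Put $\omega=\lambda\liminf_k V(k,n_k,L_k)$. For every $p\in\Delta(I)$,*
$$\omega\ge(\lambda-\lceil T\rceil)\,v(p,0)+\lceil T\rceil\, v(p,\theta), \tag{3}$$
$$\omega\ge v(p,0)+Tv(p,\theta)\quad\text{if }T\text{ or }1/T\text{ is an integer}, \tag{4}$$
$$\omega\ge v(0)+Tv_*. \tag{5}$$

Player 1 can secure $v(0)$ in each of the first $k$ stages. The next result shows that player 2 needs essentially no further time to learn.

**Proposition 2.** *Let $\frac{\log n_k}k\to\theta\in(0,\infty)$. There are automata $\tau_k$ with at most $n_k$ states, and numbers $\eta_k\to0$, with the following property. For every $x\in I^{\mathbb N}$ and every finite interval $R$ on which some lag $r\le k$ is valid,*
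$$\sum_{t\in R}g(x_t,j_t)\le|R|\,(v(\theta)+\eta_k)+O(k^{2/3}\log k).$$
*In particular, against every oblivious automaton with $k$ states this holds on every finite interval that starts after stage $k$.*

Our main result covers all memory sizes and all durations.

**Theorem 1.** *There is a continuous function $w:[0,\infty]^2\to\mathbb R$, convex in its first variable, such that*
$$V(k,n_k,L_k)\to w(\theta,\lambda)\quad\text{whenever}\quad \frac{\log n_k}k\to\theta\ \text{ and }\ \frac{L_k}k\to\lambda. \tag{6}$$
*It satisfies $w(\theta,\infty)=v(\theta)$, and $w(\theta,\lambda)=v(0)$ if $\theta=0$ or $\lambda\le1$. For $0<\theta<\infty$ and $\lambda=1+T$ with $0<T<\infty$, the following hold.*

*(a) If $v(\theta)=v_*$, then $\lambda w(\theta,\lambda)=v(0)+Tv_*$.*

*(b) If $v(\theta)>v_*$ and $\lambda$ is an integer with*
$$\lambda\ge4+\frac{2\log|J|}{\theta}\cdot\frac{v(0)-v(\theta)}{v(\theta)-v_*}, \tag{7}$$
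*then*
$$\lambda w(\theta,\lambda)=\max_{p\in\Delta(I)}\big[v(p,0)+Tv(p,\theta)\big]. \tag{8}$$

*(c) In all cases*
$$\lambda w(\theta,\lambda)\le v(0)+Tv(\theta). \tag{9}$$
*Equality holds if $T$ or $1/T$ is an integer and some $p$ maximizes both $v(\cdot,0)$ and $v(\cdot,\theta)$. The inequality is strict if neither $T$ nor $1/T$ is an integer and $v$ has a negative derivative at $\theta$.*

Since $[0,\infty]^2$ is compact, (6) says that
$$\sup_{n,L}\Big|V(k,n,L)-w\Big(\frac{\log n}k,\frac Lk\Big)\Big|\to0\quad\text{as }k\to\infty.$$
The limit theorems of [7, 9] concern the edge $\lambda=\infty$.

Part (b) identifies the total cost of learning, in units of $k$. As $\lambda\to\infty$ through the integers, $\lambda(w(\theta,\lambda)-v(\theta))$ tends to the largest value of $v(p,0)-v(\theta)$ among the maximizers $p$ of $v(\cdot,\theta)$.

To illustrate (c), take matching pennies with payoffs 0 and 1. The uniform $p$ is a maximizer for every $\theta$, and for $0<\theta<1$ we have $v(\theta)=h_2^{-1}(1-\theta)$, where $h_2$ is the binary entropy on $[0,\frac12]$ (see [2]). Thus, for $0<\theta<1$ and $T>0$,
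$$w(\theta,1+T)=\frac{\frac12+T\,h_2^{-1}(1-\theta)}{1+T}\iff T\in\{\dots,\tfrac13,\tfrac12,1,2,3,\dots\}.$$
At the remaining durations we prove that the limit exists and is smaller, but we have no closed formula for it.

The theorem also gives the exact condition for Neyman's limit. *If $\frac{\log n_k}k\to\theta$ and $v(\theta)<v(0)$, then $V(k,n_k,L_k)\to v(\theta)$ if and only if $L_k/k\to\infty$.* To see this, we check that $w(\theta,\lambda)>v(\theta)$ for $1<\lambda<\infty$. If $v(\theta)=v_*$, use (5). Otherwise a maximizer $p$ has $v(p,\theta)>v(p,\infty)$, so $v(p,0)>v(p,\theta)$ by convexity, and (3) applies.

The following lemma lets player 2 use his record without knowing the cycle length. Throughout, $D=\lceil k^{1/3}\rceil$, and a *block* is an interval of $D$ stages.

**Lemma 1.** *Let $k$ be large and let $\varphi$ be a function on $I^D$ with $\Phi$ values. There is a deterministic procedure with $\Phi^{k/D}2^{O(k^{2/3})}$ states that reads $x\in I^{\mathbb N}$ and selects disjoint blocks, called trials. Just before each trial $K$ it announces a lag $d\in[D,k]$ and the value $\varphi(x_{K-d})$. Call the trial successful if this value equals $\varphi(x_K)$.*

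*If some lag $r\le k$ is valid on an interval $R$, then all but $O(k^{2/3}\log k)$ stages of $R$ belong to successful trials.*

## 4 Proofs

### 4.1 Proof of Lemma 1

Call the blocks $(uD,(u+1)D]$, $u\ge0$, *aligned*. The procedure stores the values of $\varphi$ on the last $\lfloor k/D\rfloor+1$ completed aligned blocks. It also stores the last $D$ inputs, the stage $t$ modulo $D$, and $\min(t,k+1)$.

It works in rounds, running cyclically through the residues $c$ modulo $D$. A round begins with a pause of between 1 and $D$ stages, chosen so that the next block $K$ is a translate of an aligned block by a number congruent to $c$. The *live* lags are initially all $d\in[D,k]$ for which $K-d$ is aligned.

As long as some lag is live, the next block $K$ is a trial. Each live $d$ votes for $\varphi(x_{K-d})$, which is in memory. The procedure announces a value with the most votes, together with a lag that voted for it. After the trial it deletes the lags whose votes differ from $\varphi(x_K)$. The round ends when no lag is live.

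The live set takes $O(k/D)$ bits. As $\Phi\le|I|^D$, the number of states is as claimed.

In a failed trial the correct value has at most half of the votes. Hence a round has at most $\log k+1$ failed trials, and at most $D(\log k+2)$ stages outside successful trials.

Suppose that $r$ is valid on $R$. If $r<D$, replace it by its least multiple that is at least $D$, and remove the first $D$ stages of $R$. In a round with residue $r$ that begins in $R$, the lag $r$ stays live until $R$ ends. So at most $D+1$ rounds meet $R$, and the number of exceptional stages is at most $D+(D+1)D(\log k+2)$. $\square$

### 4.2 Proof of Proposition 1

By (2), changing $L_k$ by $o(k)$ does not affect $\omega$.

For (3), use the sequence in (F2). Each of the first $(\lambda-\lceil T\rceil)k\le k$ stages yields at least $v(p,0)$, and the remaining stages form $\lceil T\rceil$ intervals of length $k$. This also gives (4) for integer $T$.

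For (5), player 1 plays iid with an optimal mixed action for $k-1$ stages, and plays $i^*$ from then on.

Now let $T=1/N$ and $A=\lfloor k/N\rfloor$. Player 1 draws $x_1,\dots,x_k$ iid with law $p$. Independently he draws $u$ uniformly from $\{0,\dots,N-1\}$, and he continues by (1) with $r=k-uA$.

Fix an automaton of player 2, and let $\mu$ be its state at stage $k+1$. Put $\rho_s=\mathbf I(x_s;\mu,x_1,\dots,x_{s-1})$. By independence and the chain rule,
$$\sum_{s\le k}\rho_s=\mathbf I(x_1,\dots,x_k;\mu)\le\log n_k.$$
Given $u$, at stage $k+t$ with $t\le A$ player 1 plays $x_{uA+t}$, and the action of player 2 is a function of $\mu,x_{uA+1},\dots,x_{uA+t-1}$. The expected payoff at that stage is therefore at least $v(p,\rho_{uA+t})$. By (F1), the expected total over these $A$ stages is at least
$$\frac1N\sum_{s\le NA}v(p,\rho_s)\ge A\,v\Big(p,\frac{\log n_k}{NA}\Big).$$
Adding $kv(p,0)$ for the first $k$ stages gives (4). $\square$

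### 4.3 Proof of Proposition 2

Apply Lemma 1 to $\varphi=f_{D,\rho}$ with $\rho=\frac{\log n_k}k-Ck^{-1/3}$. During each trial player 2 plays the announced word. For a large constant $C$ this takes at most $n_k$ states.

In a successful trial $K$ he plays $f_{D,\rho}(x_K)$, and by (F3) he pays at most $D(v(\rho)+\varepsilon_D)$. Since $v(\rho)\to v(\theta)$, Lemma 1 gives the claim. $\square$

Player 2 may also draw one action from an optimal mixed action of $G$ and play it in the first $k$ stages, while the procedure runs. Hence, if $L_k/k\to\lambda=1+T$,
$$\lambda\limsup_kV(k,n_k,L_k)\le v(0)+Tv(\theta). \tag{10}$$

### 4.4 Proof of Theorem 1: existence of the limit

Fix $1<\lambda<\infty$ and put $L=\lceil\lambda k\rceil$. Let $w_-(\theta)$ and $w_+(\theta)$ be the lower and upper limits of $V(k,2^{\theta k},L)$. The main task is to prove that
$$w_+(\theta)\le\alpha_1w_-(\theta_1)+\alpha_2w_-(\theta_2)\quad\text{if }\ \theta>\alpha_1\theta_1+\alpha_2\theta_2, \tag{11}$$
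where $\theta_1,\theta_2\in[0,\infty)$, $\alpha_1,\alpha_2>0$, and $\alpha_1+\alpha_2=1$.

Player 2 will cut $x$ into a bounded number of pieces, in a way that treats repeated passages alike. On these pieces he will run many copies of optimal strategies from games of fixed size.

Fix a small $\varepsilon>0$. In this subsection the constants in $O(\cdot)$ depend only on $G$, $\lambda$, and the $\theta_h$, and $k$ is large given $\varepsilon$. Let $m\ge\varepsilon^{-5}$ be an integer, to be chosen in Step 6 from a finite list that does not depend on $k$. Put $\ell=\lceil\lambda m\rceil$.

**Step 1. An auxiliary game.** Let $P\subset\Delta(I)$ be a finite $\varepsilon$-net for $\|\cdot\|_1$ that contains the point mass at $i^*$. A *label* consists of a *name* in $\{0,\dots,\ell\}$ and a distribution in $P$. A *schedule* is a sequence of labels $c_1,\dots,c_\ell$ such that, for some $r'\in[m]$, we have $c_u=c_{u-r'}$ whenever $m<u\le\ell$.

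In the game $\Gamma(N,n)$ player 1 chooses a schedule. Independently for each label, nature draws a word of $N$ iid letters with the distribution of that label. The words of $c_1,\dots,c_\ell$ are then played in order. Player 2 has $n$ states, but during the $u$-th word his actions and transitions may also depend on the stage and on $c_1,\dots,c_u$. The payoff is the average over the $\ell N$ stages.

This is a finite game. Every mixed schedule induces a mixture of oblivious automata with $mN$ states, and every ordinary automaton with $n$ states is available to player 2. Therefore
$$\operatorname{Val}\Gamma(N,n)\le V(mN,n,\ell N).$$

For $h=1,2$, take a large $k'$ along a subsequence that attains $w_-(\theta_h)$, and set $N_h=N_h(m)=\lfloor k'/m\rfloor$. By monotonicity, (2), and the minimax theorem, player 2 has a mixed strategy $\tau_h$ in $\Gamma(N_h,2^{(\theta_h+\varepsilon)mN_h})$ that holds every schedule to at most $w_-(\theta_h)+\varepsilon$. Extend $\tau_h$ arbitrarily to strings of labels that do not begin a schedule.

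**Step 2. Cutting the sequence.** Fix $x$ satisfying (1), and set
$$R_h=\Big\lceil\frac{\alpha_h(1+3\varepsilon)k}{mN_h}\Big\rceil,\qquad S=R_1N_1+R_2N_2,\qquad E=\lceil\varepsilon k\rceil,\qquad B=\lceil\varepsilon^2k\rceil.$$
Then $(1+3\varepsilon)k/m\le S\le2k/m\le2\varepsilon^5k$.

The *context* of a stage $t>E$ is $W_t=x_{[t-E,t)}$. Call $t$ *repetitive* if the least period $q$ of $W_t$ is at most $2B$. At such a stage the *forecast* of $x_t$ is $x_{t-q}$.

If the forecast is right, then $t+1$ is repetitive. Conversely, suppose that $t<t'\le t+E-4B$ are both repetitive, with least periods $q$ and $q'$. Then
$$x_t=x_{t-q'}=x_{t-q'-q}=x_{t-q},$$
so the forecast at $t$ is right. It follows that the maximal intervals of repetitive stages are at least $E-4B$ apart, and that forecasts fail only at their last stages. Only $O(1/\varepsilon)$ of these intervals meet $[2L]$.

Player 2 draws a uniformly random linear order on $I^E$. For $t>2E$, let $\beta(t)$ be the last $s\in(t-B,t]$ at which $W_s$ is minimal over that interval. A *page* is an interval $[t,t+S)$ such that

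- $t>2E$ and $t$ is not repetitive;
- $t\equiv\beta(t)\pmod S$;
- $\beta$ is constant on $[t,t+S)$.

Two overlapping pages have the same value of $\beta$, and hence the same start. So pages are disjoint. For $t>2E$, the word $x_{[t-2E,t+S)}$ determines whether a page starts at $t$.

Let $t\in(3E,L]$ be at distance more than $2B$ from every repetitive stage. The contexts $W_s$ with $s\in(t-B-S,t+S)$ are distinct, since an equality between two of them would make the later stage repetitive. With probability at least $1-4S/B$, the least of them is located in $(t+S-B,t-S]$. In that event $\beta$ is constant on $(t-S,t+S)$, and $t$ lies in a page. Consequently, the expected number of stages in $[L]$ that are neither repetitive nor in a page is at most
$$3E+O(B/\varepsilon)+4SL/B=O(\varepsilon k). \tag{12}$$

**Step 3. The pieces form a schedule.** In each maximal interval not covered by pages, pack as many consecutive intervals of length $S$ as possible. Start from the right end, or from the left end if the interval is infinite. Call the new intervals *blanks*, and call pages and blanks *tiles*. As $\ell S\ge L$, every tile that meets $[L]$ is among the first $\ell$.

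A blank has the name 0 and the point mass at $i^*$. A page $[t,t+S)$ has the *prefix* $x_{[t-2E,t)}$ and the *signature* $x_{[t-2E,t+S)}$. Number the distinct signatures $1,2,\dots$ in order of first appearance. The label of a page consists of the number of its signature and the point of $P$ nearest to $e(x_{[t-S,t)})$, with a fixed rule for ties. Pages with the same name thus have the same label and the same content.

We claim that the labels $c_1,\dots,c_\ell$ of the first $\ell$ tiles form a schedule. Put $t_0=k+2E$, and let $A$ be the number of tiles that start no later than $t_0+S$. Then $A\le t_0/S+2<m$. If no page starts after $t_0$, then all tiles from number $A+1$ on are blanks, and the claim holds with $r'=1$.

Suppose that some page starts after $t_0$. By (1), a page starts at $t>t_0$ if and only if one starts at $t-r$, and their signatures agree. In particular, there are infinitely many pages. A blank then starts at $t$ exactly when no page starts in $(t-S,t]$ and the next page starts at a stage congruent to $t$ modulo $S$.

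So translation by $-r$ maps the tiles starting after $t_0+S$ onto those starting after $t_0+S-r$, preserving order and labels. Hence there is $r'\in[A]$ with $c_u=c_{u-r'}$ for all $u>A$. This proves the claim.

**Step 4. Virtual play.** Take $R_h$ copies of $\tau_h$ for $h=1,2$. Divide every page into $N_1$ consecutive *strips* of length $R_1$, followed by $N_2$ strips of length $R_2$.

For every name and every strip position, draw independently a uniform cyclic shift of the strip and a uniform number in $[0,1]$. The shift matches the $R_h$ stages of the strip with the $R_h$ copies of $\tau_h$. The letter that a given copy receives from a strip $Z$ therefore has law $e(x_Z)$.

Before passing a letter to its copy, use the random number to alter it, by a maximal coupling, into a letter whose law is the distribution $p$ in the label of the page. The letter changes with probability at most $\|e(x_Z)-p\|_1$. On a blank, each copy of $\tau_h$ receives the letter $i^*$ exactly $N_h$ times. The copies are also told the labels, as in $\Gamma$.

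Condition on the linear order, which fixes the schedule. For a given copy, the letters belonging to different pairs of a name and a strip position are independent, and they have exactly the laws prescribed by the labels. A repeated name delivers the same word again. Each copy therefore faces precisely the game $\Gamma$ with this schedule. The expected sum of the virtual payoffs of all copies on the first $\ell$ tiles is at most
$$\sum_{h}R_h\ell N_h\big(w_-(\theta_h)+\varepsilon\big)=L\sum_h\alpha_hw_-(\theta_h)+O(\varepsilon k). \tag{13}$$

**Step 5. Actual play.** Player 2 knows $\beta(t)$ before he acts at stage $t$. He starts an *attempt* at every $t$ that satisfies the first two conditions for a page. The attempt is completed after $S$ stages, unless $\beta$ changes earlier, in which case it is abandoned. The completed attempts are exactly the pages.

At the start of an attempt he knows how many blanks lie between it and the previous page, should it be completed. He guesses its label as follows. If an earlier page has the same prefix, he takes the label of the latest such page. Otherwise he takes the next unused name, with the distribution determined by the prefix.

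At each stage of the attempt he plays what the assigned copy would play, given these blanks, the guessed label, and the earlier strips. Those strips are complete, so he can compute their altered letters. He updates the stored states of the copies only when a page is completed, and he then uses its true label. A wrong guess therefore affects only the page on which it is made.

Outside attempts he best-replies to the forecast at repetitive stages, and acts arbitrarily otherwise.

He stores the states of the copies, the last $3E$ inputs, a few counters, and the labels so far. To recognize earlier prefixes and signatures, he stores their images under a random map into $[k]$. There are boundedly many pages, and only their own prefixes and signatures matter in the estimates below, so a relevant collision has probability $o(1)$. The total number of bits is
$$\sum_hR_h(\theta_h+\varepsilon)mN_h+O(\varepsilon k)=\big(\alpha_1\theta_1+\alpha_2\theta_2+O(\varepsilon)\big)k,$$
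which is at most $\theta k$ for small $\varepsilon$.

We next count wrong guesses. If the label of the page at $t$ is guessed wrongly, then some earlier page, at $t-d$, has the same prefix and a different content. Associate with $t$ the pair $(\lfloor t/B\rfloor,\lfloor(t-d)/B\rfloor)$.

Suppose that two such pages, at $t<t'$ and with lags $d$ and $d'$, have the same pair. Then $|d-d'|<2B$. Also $[t-E,t+S)\subset[t'-2E,t')$, so $d'$ is valid on $[t-E,t+S)$. The pages at $t$ and $t-d$ differ in content, so $d\ne d'$. But $W_{t-d}=W_t=W_{t-d'}$, and thus $W_t$ has the period $|d-d'|$. This is impossible, as $t$ is not repetitive.

Wrongly guessed pages that meet $[L]$ therefore occupy at most $(L/B+1)^2S=O(\varepsilon k)$ stages.

Now compare actual and virtual payoffs.

- On a correctly guessed page, the actual payoff is at most the virtual payoff plus the number of changed letters.
- In a maximal repetitive interval, every stage after the first $2S$ lies in a blank and outside all attempts. If its forecast is right, the actual payoff is at most $v_*$. The virtual payoff of a blank is at least $Sv_*$.
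- By (12) and the counts above, all remaining stages of $[L]$ number $O(\varepsilon k)$ in expectation.

Virtual payoffs are nonnegative. So the expected actual total is at most (13), plus $O(\varepsilon k)$, plus the expected number of changed letters on the pages contained in $[L]$.

**Step 6. The choice of $m$.** Put $H=\lceil\varepsilon^{-2}\rceil$ and $z_0=1$. For $\nu=1,\dots,H$, choose an integer $m_\nu\ge\max(\varepsilon^{-5},z_{\nu-1}/\varepsilon)$, and then a multiple $z_\nu$ of $z_{\nu-1}$ with
$$z_\nu\ge m_\nu\big(N_1(m_\nu)+N_2(m_\nu)\big)/\varepsilon.$$
Player 2 draws $\nu$ uniformly from $[H]$ and uses $m=m_\nu$.

Let $\Pi_\nu$ be the partition of $[L]$ into intervals with endpoints $\lfloor uL/z_\nu\rfloor$. These partitions are nested. Let $e_\nu(t)$ be the empirical distribution of $x$ on the member of $\Pi_\nu$ that contains $t$. Orthogonality of martingale differences gives
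$$\sum_{\nu=1}^H\sum_{t\le L}\|e_\nu(t)-e_{\nu-1}(t)\|_2^2\le L.$$
By the Cauchy–Schwarz inequality, the average over $\nu$ of
$$Y_\nu=\sum_{t\le L}\|e_\nu(t)-e_{\nu-1}(t)\|_1$$
is $O(\varepsilon k)$.

Let $Z$ be an interval inside one member of $\Pi_{\nu-1}$, and let $\bar e$ be the empirical distribution of $x$ on that member. Splitting $Z$ into whole members of $\Pi_\nu$ and two end pieces gives
$$|Z|\,\|e(x_Z)-\bar e\|_1\le\sum_{t\in Z}\|e_\nu(t)-e_{\nu-1}(t)\|_1+4\lceil L/z_\nu\rceil. \tag{14}$$

Set aside the pages $[t,t+S)\subset[L]$ for which $[t-S,t+S)$ is not inside one member of $\Pi_{\nu-1}$. They occupy at most $2z_{\nu-1}S=O(\varepsilon k)$ stages.

For the other pages, apply (14) to their strips and to the intervals $[t-S,t)$. Each of these two families is disjoint, and together they have at most $\ell(N_1+N_2+1)$ members. The distribution $p$ of a page is within $\varepsilon$ of $e(x_{[t-S,t)})$. The triangle inequality and the choice of $z_\nu$ now give
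$$\sum_{\text{strips }Z}|Z|\,\|e(x_Z)-p\|_1\le2Y_\nu+O(\varepsilon k).$$
So the expected number of changed letters is $O(\varepsilon k)$. All estimates are uniform in $x$, and letting $\varepsilon\to0$ proves (11).

**Step 7. Conclusion.** Playing a single action, drawn from an optimal mixed action, shows that $V\le v(0)$. With (F2) this gives (6) for $\theta=0$. With the bound $V\ge v(0)\min(k,L)/L$ it gives (6) for $\lambda\le1$.

For $\theta>0$ and $\lambda=\infty$, use (F2) and Proposition 2. For $\theta=\infty$ and $1<\lambda<\infty$, use (5) and (10). In both cases, if $\theta=\infty$, player 2 uses only $(1+\log|J|)k$ bits.

Now let $0<\theta<\infty$ and $1<\lambda<\infty$. In (11) take $\theta_1=\theta$ and $\theta_2=0$, and let $\alpha_1\uparrow1$. This gives $w_+(\theta)=w_-(\theta)$, and we denote the common value by $w(\theta,\lambda)$.

For $\theta_1>\theta_2$ and $\theta=\alpha\theta_1+(1-\alpha)\theta_2$, letting $\alpha_1\uparrow\alpha$ in (11) shows that $w(\cdot,\lambda)$ is convex. It is therefore continuous on $(0,\infty)$. Monotonicity in $n$ and (2) then give (6).

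Thus (6) holds at every point of $[0,\infty]^2$, along every sequence that approaches the point. By a diagonal argument, $w$ is continuous. $\square$

Inequality (9) follows from (10). Part (a), and the equality case of (c), follow from (9) together with (5) and (4) respectively. It remains to prove the upper bound in (8) and the strictness in (c).

### 4.5 Replaying a record

Both remaining proofs use the following scheme, with $L=O(k)$.

Put $b=\lceil k^{1/6}\rceil$. Player 2 divides the stages into *cells* of length $b$, with a uniformly random offset. When a cell $Z=[s,s+b)$ ends, he stores $y_Z=f_{b,\rho_s}(x_Z)$. The *rates* $\rho_s$ are bounded away from 0 and do not depend on the offset. To *follow* a lag $d\ge D$ is to play $j_t=y_{t-d}$. The values of $y$ before the first complete cell are arbitrary.

Put $p_t=e(x_{[t,t+b)})$. Suppose that $d$ is valid on an interval $K$, and that neither $d$ nor $K$ depends on the offset. Each stage starts a cell with probability $1/b$, so by (F3) the payoff from following $d$ satisfies
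$$\mathbb E\sum_{t\in K}g(x_t,j_t)\le\sum_{t\in K}v(p_t,\rho_{t-d})+\varepsilon_b|K|+2b. \tag{15}$$

To find lags, he runs the procedure of Lemma 1 with a uniformly random map $\varphi:I^D\to[k^3]$. This takes $o(k)$ bits. With probability $1-O(1/k)$, the map separates all distinct blocks in the first $L+D$ stages, and then the announced lag is valid on every successful trial. Since $b=o(D)$, the error terms in (15) add up to $o(k)$ over all trials.

In each use of the scheme, the memory needed will be at most $\theta k+o(k)$ bits. Multiplying all rates by a suitable factor $1-o(1)$ brings it down to $\log n_k$. By (F1) this changes the bounds on the total payoff by $o(k)$. We suppress this factor, as well as events of probability $o(1)$.

### 4.6 Integer durations

Assume the hypotheses of (b), and let $\Omega$ be the maximum in (8). By (4), $\lambda w(\theta,\lambda)\ge\Omega$. We prove the reverse inequality. Let $r$ be the least period of $(x_t)_{t>k}$.

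**Learning the cycle length.** A randomized linear-time method is given in [9]. We need an explicit deadline, which we obtain from fingerprints and the baby-step giant-step device.

Let $\mathcal S$ consist of $0,\dots,D-1$ and the multiples of $D$ up to $k+D$. Every $d\in[k]$ is a difference of two members of $\mathcal S$. For $s\in\mathcal S$, player 2 accumulates
$$\sum_{u=1}^k\xi(u,x_{k+s+u})\bmod k^3,$$
where the $\xi(u,i)$ are independent uniform residues. This takes $o(k)$ bits. With probability $1-o(1)$, distinct words $x_{(k+s,2k+s]}$ have distinct sums.

The words with indices $s<s'$ are equal exactly when $s'-s$ is a period of $(x_t)_{t>k}$. So player 2 knows $r$ by stage $3k+D$.

**The strategy.**

1. In the first $k$ stages, on each cell $Z$, he uses a fresh copy of Hannan's procedure [4]. Against any fixed word its expected payoff exceeds that of the best constant action by $O(\sqrt b)$. So it is at most $b\,v(e(x_Z),0)+O(\sqrt b)$.
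2. Until stage $3k+D$ he records at rate $\theta$ and keeps the cells that meet the last $k$ stages. From stage $k+1$ to stage $3k+D$ he follows the announced lags.
3. Afterwards he follows $r$, keeps only the cells that meet the last $r$ stages, and records at rate $\theta k/r$.

If $r<D$, he uses in item 3 the least multiple of $r$ that is at least $D$. The resulting rate and $\theta k/r$ then both exceed $\log|J|$, so the estimate below is unaffected. The memory used is at most $\theta k+o(k)$.

**The payoff.** The sequence $(p_t)$ is $r$-periodic for $t>k-r$. Put $a=1-r/k$ and
$$U(\rho)=a\,v(\rho)+\frac1k\sum_{k-r<t\le k}v(p_t,\rho).$$
Divide the play into $\lambda$ intervals of length $k$. In each of them the last $r$ stages form a full period of $(p_t)$, and on the other stages we use $v(p_t,\rho)\le v(\rho)$. From stage $4k+o(k)$ on, all replayed cells have the higher rate. By (15), the expected total payoff divided by $k$ is at most $Q+o(1)$, uniformly in $x$, where
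$$Q=U(0)+3U(\theta)+(\lambda-4)\,U\Big(\frac\theta{1-a}\Big).$$

It remains to show that $Q\le\Omega$. Write
$$\gamma_0=v(0)-v(\theta),\qquad\gamma_1=v(\theta)-v_*,\qquad\Lambda=\log|J|.$$
Note that $\theta<\Lambda$ and $\Omega\ge\lambda v(\theta)$.

Suppose first that $U(\theta)\le v(\theta)-\gamma_1/2$. By (7), $T\gamma_1/2\ge\gamma_0$. Hence
$$Q\le v(0)+T\big(v(\theta)-\gamma_1/2\big)\le\lambda v(\theta)\le\Omega.$$

Suppose next that $U(\theta)>v(\theta)-\gamma_1/2=v_*+\gamma_1/2$. By the definition of $\Omega$,
$$U(0)+TU(\theta)\le(1-a)\Omega+a\big(\lambda v(\theta)+\gamma_0\big)\le\Omega+a\gamma_0.$$
Put $\kappa=a\theta/\Lambda$. Then $\theta/(1-a)\ge(1+a)\theta\ge(1-\kappa)\theta+\kappa\Lambda$. The function $U$ is convex and nonincreasing, and $U(\Lambda)\le v_*$. Therefore
$$U\Big(\frac\theta{1-a}\Big)\le U(\theta)-\kappa\big(U(\theta)-v_*\big)\le U(\theta)-\frac{a\theta\gamma_1}{2\Lambda}.$$
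By (7),
$$Q\le\Omega+a\Big(\gamma_0-(\lambda-4)\frac{\theta\gamma_1}{2\Lambda}\Big)\le\Omega.$$
This proves (b). $\square$

### 4.7 Fractional durations

Assume that $v'(\theta)<0$ and that neither $T$ nor $1/T$ is an integer. In particular, $v(0)>v(\theta)$. Player 2 will tilt his rates slightly toward the stages that are replayed most often. Player 1 can defeat the tilt only by repeating a long passage within the first $k$ stages, and that costs him more than the tilt does.

**The tilt.** There are step functions $F_0,F_1$ on the real interval $[0,\lambda]$ that agree on $[0,1]$, and a number $d_0\in(0,1)$, such that
$$\int_s^{s+1}F_0\le0\quad\text{for }0\le s\le T, \tag{16}$$
$$\int_{1-z}^{\lambda-z}F_0\ge\tfrac12\quad\text{for }d_0\le z\le1,\qquad\int_{1-z}^{\lambda-z}F_1\ge\tfrac12\quad\text{for }0\le z\le d_0. \tag{17}$$

If $T>1$, take $F_0$ of period 1, with integral 0 over $[0,1]$ and integral 1 over $[0,T]$. This is possible because $T$ is not an integer. Take $d_0$ close to 1, and let $F_1$ be a large constant on $(1,\lambda]$.

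If $T<1$, take $F_1$ of period $T$, with the same two integrals. This is possible because $1/T$ is not an integer. Let $F_0=\min F_1$ on $(1,\lambda]$, and let $d_0=T$.

Fix a small $\delta>0$, and then a much smaller $\eta>0$. Put $A=\lfloor\delta k\rfloor$ and $t_1=k+A+D$. Until stage $t_1$, player 2 uses the rates $\rho_s=\theta+\eta F_0(s/k)$ and keeps the cells that meet the last $k$ stages. By (16) this takes at most $\theta k+o(k)$ bits.

**The first $k$ stages.** Call a trial *trusted* if the preceding $\lceil\log k\rceil$ trials were all successful. In the first $k$ stages he follows the announced lag in trusted trials, and otherwise plays an optimal mixed action of $G$.

Failed trusted trials occupy $O(k/\log k)$ stages. He counts the number $X$ of stages in $[k]$ that belong to successful trusted trials.

Suppose that some lag is valid on an interval of at least $\delta k/5$ stages in $[k]$. By Lemma 1, all but $O(k^{2/3}\log^2k)$ of these stages are counted, and so $X\ge\delta k/6$.

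**Until stage $t_1$.** On $(k,t_1]$ he follows the announced lags. From the start of play he also computes fingerprints, as in Section 4.6, of the words $x_{(s,s+A]}$. Here $s$ ranges over $k,\dots,k+D-1$ and the multiples of $D$ in $[0,k+D]$.

For $d\in[k]$, let $s\in[k,k+D)$ be such that $D$ divides $s-d$. Call $d$ a *candidate* if the words with indices $s$ and $s-d$ are equal. Every candidate is valid on $(k+D,k+A]$, and the lag $r$ of (1) is a candidate. By stage $t_1$ he knows the largest candidate, which we denote by $d$.

**Case 1: $X\ge\delta k/6$.** He continues with $F_0$ and the announced lags. By (15), his expected total payoff divided by $k$ is at most
$$v(0)+Tv(\theta)-\frac\delta6\big(v(0)-v(\theta)\big)+O(\eta)+o(1). \tag{18}$$

**Case 2: $X<\delta k/6$.** Then no lag is valid on an interval of $\delta k/5$ stages in $[k]$. We claim that $d$ is valid at all $t>k+A/2$. This is clear if $d=r$, so assume that $d>r$.

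If $r\ge A/4$, then $x_{t-r}=x_t=x_{t-d}$ for $t\in(k+D,k+A/4]$. This makes $d-r$ valid on an interval of about $A/4$ stages in $[k]$, which is excluded. So $r<A/4$.

If $d>A/2$, then $x_{t-d}=x_t=x_{t-r}=x_{t-r-d}$ for $t\in(k+D+r,k+A/2]$. This makes $r$ valid on an interval of at least $A/4-o(k)$ stages in $[k]$, which is again excluded. So $d\le A/2$.

For $t\in(k+A/2,k+A]$, both $t$ and $t-d$ now exceed $k$. The lag $d$ is valid on this interval, whose length is at least $r$. The claim follows from the $r$-periodicity of $(x_t)_{t>k}$.

After stage $t_1$ player 2 follows $d$, replaced by its least multiple that is at least $D$ if $d<D$. If $d\ge d_0k$, he continues with $F_0$. Otherwise he switches to $F_1$ and keeps only the cells that meet the last $d_0k$ stages. For small $\eta$ this fits in his memory, because $d_0<1$.

Outside an interval of length $\delta+o(1)$, the tilt he has used coincides with the function that (17) assigns to $z=d/k$. Apply (15) and (17), and expand $v$ to first order at $\theta$. His expected total payoff divided by $k$ is at most
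$$v(0)+Tv(\theta)-\tfrac12\eta|v'(\theta)|+O(\delta\eta)+o(\eta)+o(1). \tag{19}$$

In (18) and (19), the terms $O(\cdot)$ and $o(\eta)$ are uniform in $x$ and $k$, and the implied constants do not depend on $\delta$ or $\eta$. The terms $o(1)$ vanish as $k\to\infty$, uniformly in $x$. Choosing $\delta$ small and then $\eta$ small puts both bounds below $v(0)+Tv(\theta)$ by a positive constant. This completes the proof of Theorem 1. $\square$

## 5 Extensions

Theorem 1 holds, with the same function $w$, if player 2 may use automata with time-dependent mixed actions and mixed transitions. Indeed, by drawing all lotteries in advance, such an automaton with $n$ states becomes, over $L$ stages, a mixture of ordinary automata with $nL$ states. For finite $\lambda$ we have $\log L=o(k)$, so (6) applies. For $\lambda=\infty$ the required lower bound is proved in [7, Section 5].

Proposition 2 also covers patterns that change. Suppose that the stages in $(k,L]$ split into $s$ intervals, on each of which some lag of at most $k$ is valid. Neither the intervals nor the lags need be known. The same deterministic automaton then pays at most
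$$(L-k)\big(v(\theta)+\eta_k\big)+O(s\,k^{2/3}\log k)$$
on these stages. It therefore maintains the level $v(\theta)$ even if the lag changes $o(k^{1/3}/\log k)$ times in every $k$ stages.

## References

[1] Ben-Porath, E. (1993). Repeated games with finite automata, *Journal of Economic Theory*, **59**, 17–32.

[2] Cover, T. M., and J. A. Thomas (1991). *Elements of Information Theory*. Wiley, New York.

[3] Drucker, A. (2013). High-confidence predictions under adversarial uncertainty, *ACM Transactions on Computation Theory*, **5**(3).

[4] Hannan, J. (1957). Approximation to Bayes risk in repeated play, *Contributions to the Theory of Games*, **3**, 97–139.

[5] Karp, R. M., and M. O. Rabin (1987). Efficient randomized pattern-matching algorithms, *IBM Journal of Research and Development*, **31**, 249–260.

[6] Kempa, D., and T. Kociumaka (2019). String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure, *Proceedings of STOC*.

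[7] Neyman, A. (2008). Learning effectiveness and memory size, DP 476, Center for the Study of Rationality, Hebrew University.

[8] Neyman, A., and J. Spencer (2010). Complexity and effective prediction, *Games and Economic Behavior*, **69**, 165–168.

[9] Peretz, R. (2013). Learning cycle length through finite automata, *Mathematics of Operations Research*, **38**, 526–534.

[10] Schleimer, S., D. S. Wilkerson, and A. Aiken (2003). Winnowing: Local algorithms for document fingerprinting, *Proceedings of SIGMOD*.

[11] Srinivas, V., D. P. Woodruff, Z. Xu, and S. Zhou (2022). Memory bounds for the experts problem, arXiv:2204.09837.

[12] Woodruff, D. P., F. Zhang, and S. Zhou (2023). Streaming algorithms for learning with experts: Deterministic versus robust, arXiv:2303.01709.
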